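\documentclass[pra,twocolumn,letterpaper]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pf}{\noindent\textbf{Proof.}~}
\newcommand{\eop}{~$\blacksquare$\medskip}
\begin{document}

\title{Ultimate Reading Capacities of Passive Optical Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum reading capacity of an optical memory counts the bits per cell that can be retrieved with $n$ mean photons per cell. It can exceed the corresponding capacity for mixtures of coherent states [S. Pirandola \textit{et al.}, New J. Phys. \textbf{13}, 113012 (2011)]. Here we determine, up to universal constant factors, how large these two capacities and their difference can be for passive cells. These are finite ensembles of single-mode channels, linear or not, which are phase-covariant and never add photons. The number of signal modes is free, and the cell may be designed for the given energies. For $n\geq1$, the largest quantum reading capacity is of order $n^{3/4}$. This order is reached by two-mode squeezed light, and it is not exceeded by adaptive readout or by entanglement across cells. The largest classical reading capacity is of order $n^{2/3}$. If the classical reader is given $n'\geq1$ photons, the largest gain of quantum reading is of order $(n/\Lambda)\log(\Lambda^{4}/n)$, where $\Lambda=2n^{1/4}+\log n'$. In particular, there are passive cells from which entangled light reads order $n^{3/4}$ bits, while classical light of the same energy reads at most $2^{-20n^{1/4}}$ bits. For lossless cells we find the largest quantum reading capacity exactly.
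\end{abstract}

\maketitle

\section{Introduction}

Many tasks in quantum information amount to identifying an unknown channel with limited resources. The readout of a classical memory is one of them~\cite{Pir}. Each cell stores a channel taken from a known ensemble, and the reader has to find out which one by probing it. For an optical memory the natural resource is the mean number $n$ of photons sent onto a cell, which may be spread over any number of modes.

Pirandola, Lupo, Giovannetti, Mancini and Braunstein~\cite{PLGMB} turned this problem into a coding problem. For an arbitrary ensemble $\Phi$ of single-mode bosonic channels they defined the quantum reading capacity $C(\Phi|n)$. Restricting the light to mixtures of coherent states gives the classical reading capacity $C_c(\Phi|n)$. They computed the latter for cells with two reflectivities and showed that nonclassical light can do better. For such cells the gain is less than one bit.

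Later work added thermal noise~\cite{Lupo,Tanggara} and phase modulation~\cite{GS,WGTL}, still with linear optical cells. Das and Wilde~\cite{DW} allowed adaptive readout and gave a bound for beam-splitter cells which is logarithmic in $n$. Singh, Huang and Wilde~\cite{SHW} recently gave computable energy-constrained bounds for a given finite family of finite-dimensional channels. In the related field of channel learning, exponential savings in the number of probes are known for random displacement channels~\cite{Oh,Cotler,Baiju}, which feed energy into the light. To our knowledge, none of these results says how large the two capacities of Ref.~\cite{PLGMB}, or the gap between them, can be when the cell is optimized too.

The question needs a restriction, since a cell which emits its own content can be read for free. We assume that the cell is \textit{passive}: it has no phase reference and it never adds photons. Otherwise it may be an arbitrary nonlinear element. Writing $\asymp$ for equality up to universal positive factors, we prove that, for all $n,n'\geq1$,
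\begin{gather}
\sup_{\Phi}C(\Phi|n)\asymp n^{3/4},\qquad \sup_{\Phi}C_c(\Phi|n)\asymp n^{2/3},\label{main1}\\
\sup_{\Phi}\,[C(\Phi|n)-C_c(\Phi|n')]\asymp\frac{n}{\Lambda}\log\frac{\Lambda^4}{n},\label{main2}
\end{gather}
where $\Lambda=2n^{1/4}+\log n'$. The suprema run over finite passive ensembles, which may depend on $n$ and $n'$. The upper bounds involving $C$ also hold for adaptive readout with entanglement across cells.

By Eq.~(\ref{main1}), nonclassical light changes the growth exponent of the capacity, even when each reader has the memory that suits him best. Equation~(\ref{main2}) gives the largest gain on a common memory for every pair of energies. The optimal cells are specially engineered and have large alphabets, and our constants are far from optimal. The results are limits of the model rather than proposals for a device.

A rough count explains the exponents. A passive channel has about $D^3$ parameters on the first $D$ Fock levels. If a probe with $D$ photons reveals one bit, reading all of them costs $n\approx D^4$. Coherent states only see coherences between levels at most about $\sqrt{D}$ apart, which leaves about $D^2$ accessible parameters and gives $n\approx D^3$.

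Our proofs use some ideas from elsewhere. The upper bounds are a weighted form of the polynomial method of query complexity~\cite{Beals,FGGS}. To handle a mean energy constraint we use an operator which measures the degree. It is modelled on the distance operator of Osborne and Winter~\cite{OW}, which De Palma and Trevisan~\cite{DPT} used to bound entropies. The lower bounds are motivated by the fact that $d^2$ copies suffice to learn a $d$-dimensional state~\cite{Haah,ODW}, although we do not use that theorem. We also need a quantitative form of process tomography with coherent states~\cite{Lobino}, which we prove in the Appendix.

Section~\ref{Smodel} describes the model. Section~\ref{Sbose} gives the upper bound for arbitrary readout and solves the lossless case. Section~\ref{Snonc} constructs cells and nonclassical transmitters which reach the order $n^{3/4}$. Section~\ref{Sclass} treats the classical reading capacity, and Sec.~\ref{Sgain} the largest gain. We conclude in Sec.~\ref{Sconc}.

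\section{Model of passive optical memory\label{Smodel}}

We write $\log$ for the base-two logarithm, $S$ for the von Neumann entropy, $h$ for the binary entropy, and $g(y)=(y+1)\log(y+1)-y\log y$. The letter $K$ denotes a universal positive constant which may change from line to line.

\subsection{Passive cells}

A single-mode channel $\phi$ is passive if it commutes with phase rotations and never increases the photon number. Equivalently,
\begin{equation}
\phi(|N\rangle\langle N'|)=\sum_{l=0}^{\min(N,N')}G_l(N,N')\,|N-l\rangle\langle N'-l|,
\end{equation}
where each matrix $G_l$ is positive semidefinite and $\sum_lG_l(N,N)=1$. The index $l$ counts the absorbed photons. Examples are pure loss, phase shifts, dephasing, Kerr interactions and multiphoton absorption.

Let us write $G_l(N,N')=\langle e_{N',l}|e_{N,l}\rangle$, with vectors $e_{N,l}$ in a separable Hilbert space with a fixed basis. Then $\phi$ has the isometric dilation
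\begin{equation}
V|N\rangle=v_N:=\sum_{l=0}^{N}|N-l\rangle\otimes|l\rangle\otimes|e_{N,l}\rangle .\label{dil}
\end{equation}
We call a choice of the vectors $e_{N,l}$ a \textit{gauge}. In every gauge $v_N$ lies in the same subspace $\mathcal{M}_N$, where the first two labels add up to $N$. These subspaces are mutually orthogonal.

By the Gram--Schmidt procedure we can always place $e_{N,l}$ in the first $N-l+1$ coordinates. In this \textit{triangular gauge} $v_0$ is the same for all channels, and $v_N$ is described by
\begin{equation}
d_N=(N+1)(N+2)/2
\end{equation}
coordinates in fixed positions. A passive cell is a finite ensemble $\Phi=\{\phi_x,p_x\}$ of passive channels.

\subsection{Reading capacities}

We recall the definitions of Ref.~\cite{PLGMB}. Alice stores a channel $\phi_x$ in the cell. Bob uses a transmitter $\rho$ with $s$ signal modes and $r$ reference modes, and receives $(\phi_x^{\otimes s}\otimes\mathrm{id})(\rho)$. Let $\chi(\Phi|\rho)$ be the Holevo information of these outputs. It is an achievable rate for block codes~\cite{HSW}, and it is convex in $\rho$.

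The capacity $C(\Phi|n)$ is the supremum of $\chi(\Phi|\rho)$ over all $s$, $r$ and $\rho$ with at most $n$ mean photons in the signals. Requiring exactly $n$ gives the same value, since spare photons can be put in an extra mode. The capacity $C_c(\Phi|n)$ is the same supremum over mixtures of coherent states.

Our upper bounds cover more general strategies. Let Alice store a random codeword $\mathbf{X}=(X_1,\dots,X_m)$ in $m$ cells. Its marginal cell is $\Phi$ if $m^{-1}\sum_i\Pr(X_i=x)=p_x$. In a \textit{protocol}, Bob holds a quantum register, initially independent of $\mathbf{X}$, and acts for finitely many rounds. In each round he applies an arbitrary channel to all he holds, and then sends one mode through one cell.

The cells are visited in a fixed order, with any number of repetitions. The vacuum is free and is left unchanged, so this also covers adaptive choices of the cell. The energy of the protocol is the total mean number of photons sent, averaged over $\mathbf{X}$.

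Let $B$ be Bob's final system. We define $C_{ad}(\Phi|n)$ as the supremum of $I(\mathbf{X};B)/m$ over all $m$, all codewords with marginal cell $\Phi$, and all protocols with energy at most $mn$. By the Holevo and Fano inequalities, it bounds the rate of reliable codes with that marginal. Clearly
\begin{equation}
C_c(\Phi|n)\leq C(\Phi|n)\leq C_{ad}(\Phi|n).
\end{equation}

\section{Upper bound for arbitrary readout\label{Sbose}}

\subsection{Degree and entropy}

Let $\Omega$ be the finite support of a probability distribution $P$. We regard functions on $\Omega$ as vectors of $L^2(\Omega,P)$. Choose countably many functions $f_\nu$, called \textit{variables}, and give each one a positive integer weight $w_\nu$. For $\beta>0$ set
\begin{equation}
\ln Z(\beta)=\sum_\nu F(\beta w_\nu),\quad F(y):=-\ln(1-e^{-y}).
\end{equation}
This is the partition function of a Bose gas with one mode of energy $w_\nu$ for each variable.

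Let $\mathcal{P}_d$ be the span of the monomials of total weight at most $d$, so that $\mathcal{P}_0$ consists of the constants. The union $\mathcal{P}$ of these spaces is a finite-dimensional algebra. On $\mathcal{P}$ we define the degree operator
\begin{equation}
\Delta=\sum_{d\geq0}(I-P_d),
\end{equation}
where $P_d$ projects onto $\mathcal{P}_d$. The sum has finitely many nonzero terms, and $\Delta$ equals $d$ on $\mathcal{P}_d\ominus\mathcal{P}_{d-1}$.

Now let $u$ be a function from $\Omega$ to a separable Hilbert space $\mathcal{K}$ with a fixed basis, whose coordinates lie in $\mathcal{P}$. We say that $u$ has degree at most $w$ if they lie in $\mathcal{P}_w$. Multiplication by $u$ is an operator $\hat u:\mathcal{P}\to\mathcal{P}\otimes\mathcal{K}$, whose norm is at most $\|u\|_\infty:=\max_\omega\|u_\omega\|$. If all the $u_\omega$ are unit vectors, $\hat u$ is an isometry. In that case we say that $u$ has \textit{cost} at most $c$ if
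\begin{equation}
\hat u^\dagger\Delta\hat u\leq\Delta+c .
\end{equation}
Here and below $\Delta$ acts on the factor $\mathcal{P}$.

\begin{lemma}\label{Ldeg}
Let $u$ take unit vectors as values and have coordinates in $\mathcal{P}$.

(i) If $u$ has degree at most $w$, its cost is at most $w$.

(ii) Suppose that $u=\sum_ku^{(k)}$ converges in norm, and that $u^{(k)}$ and its complex conjugate both have degree at most $w_k$. Then the cost of $u$ is at most $\sum_kw_k\|u^{(k)}\|_\infty$.

(iii) Regard $u$ as a unit vector of $\mathcal{P}\otimes\mathcal{K}$. Then
\begin{equation}
S\Big(\sum_\omega P(\omega)|u_\omega\rangle\langle u_\omega|\Big)\leq\frac{\beta\langle u|\Delta|u\rangle+\ln Z(\beta)}{\ln2}.
\end{equation}
\end{lemma}

\pf (i) We have $(I-P_{d+w})\hat uP_d=0$. Hence the positive contraction $\hat u^\dagger(I-P_{d+w})\hat u$ vanishes on $\mathcal{P}_d$, and is at most $I-P_d$. Sum over $d\geq0$, and bound each of the first $w$ terms of $\hat u^\dagger\Delta\hat u$ by $I$.

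(ii) The operator $\hat u^{(k)}$ and its adjoint each raise the degree by at most $w_k$. So $e^{i\theta\Delta}\hat u^{(k)}e^{-i\theta\Delta}$ is a trigonometric polynomial in $\theta$ of degree at most $w_k$. Bernstein's inequality~\cite{Zygmund} states that $\max|f'|\leq w\max|f|$ for a trigonometric polynomial $f$ of degree $w$. Applied to matrix elements, it gives $\|[\Delta,\hat u^{(k)}]\|\leq w_k\|u^{(k)}\|_\infty$. The claim follows from $\hat u^\dagger\Delta\hat u-\Delta=\hat u^\dagger[\Delta,\hat u]$.

(iii) The average state is the marginal of $u$ on $\mathcal{K}$, so it has the same entropy as the marginal on $\mathcal{P}$. By the Gibbs variational principle, this entropy is at most $\beta\langle u|\Delta|u\rangle+\ln\Tr\,e^{-\beta\Delta}$ nats. The multiplicity of the eigenvalue $d$ is at most the number of monomials of weight exactly $d$. Hence $\Tr\,e^{-\beta\Delta}\leq Z(\beta)$.\eop

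We apply this lemma with $\Omega$ the set of codewords. Once a gauge is chosen for each letter in each cell, the vectors $v_N$ of every cell are functions on $\Omega$.

\begin{lemma}\label{Lprot}
Suppose that gauges and variables are chosen so that, for every cell and every $N\geq0$, the function $v_N$ has cost at most $N$. Then every protocol with energy $E$ obeys
\begin{equation}
I(\mathbf{X};B)\leq[\beta E+\ln Z(\beta)]/\ln2
\end{equation}
for all $\beta>0$.
\end{lemma}

\pf Purify Bob's operations and dilate each use of a cell as in Eq.~(\ref{dil}). The global state is then a unit-vector function $\Psi$ of the codeword. It starts as a constant function, so that $\langle\Psi|\Delta|\Psi\rangle=0$. Bob's isometries do not depend on the codeword and leave this quantity unchanged.

A use of a cell acts as $\hat V=\sum_N\hat v_N\otimes\langle N|$. The spaces $\mathcal{M}_N$ are orthogonal, so
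\begin{equation}
\hat V^\dagger\Delta\hat V=\sum_N\hat v_N^\dagger\Delta\hat v_N\otimes|N\rangle\langle N|\leq\Delta+\hat N,
\end{equation}
where $\hat N$ is the number operator of the signal. At the end of the protocol we thus have $\langle\Psi|\Delta|\Psi\rangle\leq E$. By data processing, $I(\mathbf{X};B)$ is at most the entropy of the average global state, and Lemma~\ref{Ldeg}(iii) applies.\eop

\subsection{General passive cells}

\begin{theorem}\label{Tup}
For every passive cell and every $n>0$,
\begin{equation}
C_{ad}(\Phi|n)\leq2.59\,n^{3/4}+2.89\,n^{1/2}+5.31\,n^{1/4}.
\end{equation}
\end{theorem}

\pf Use the triangular gauge. For each cell and each $N\geq1$, take the $d_N$ coordinates of $v_N$ as variables of weight $N$. By Lemma~\ref{Ldeg}(i), $v_N$ has cost at most $N$, and the constant function $v_0$ has cost zero. Each cell contributes to $\ln Z$ the amount
\begin{align}
\sum_{N\geq1}d_NF(\beta N)&=\sum_{k\geq1}\frac{(1-e^{-\beta k})^{-3}-1}{k}\nonumber\\
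&\leq\frac{\zeta(4)}{\beta^3}+\frac{3\zeta(3)}{\beta^2}+\frac{3\zeta(2)}{\beta},
\end{align}
where we used $(1-e^{-y})^{-1}\leq1+1/y$. Apply Lemma~\ref{Lprot} with $\beta=[3\zeta(4)/n]^{1/4}$.\eop

The numbers $d_N$ are the degeneracies of a three-dimensional oscillator. The exponent $3/4$ is therefore that of the entropy of a trapped Bose gas as a function of its energy.

Nonlinearity is needed for any polynomial growth. If $\phi_x$ is a beam splitter with complex amplitude $t_x$, then $v_N$ is a polynomial of degree $N$ in $t_x$ and $\sqrt{1-|t_x|^2}$. Two variables of weight one suffice, and Lemma~\ref{Lprot} gives $C_{ad}\leq2g(n/2)$. This may be compared with the bound $2g(n)$ of Ref.~\cite{DW}.

\subsection{The simplest case: lossless cells}

A passive unitary has the form $\sum_Ne^{i\theta_N}|N\rangle\langle N|$, where we may set $\theta_0=0$. For ensembles of such unitaries Lemma~\ref{Lprot} is exact.

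\begin{theorem}\label{Tloss}
Given $n>0$, let $\nu_N=(e^{\beta N}-1)^{-1}$, with $\beta$ fixed by $\sum_{N\geq1}N\nu_N=n$. The suprema of $C(\Phi|n)$ and of $C_{ad}(\Phi|n)$ over finite ensembles of passive unitaries are both equal to $\sum_{N\geq1}g(\nu_N)$.
\end{theorem}

\pf Take $e^{i\theta_N}$ as a variable of weight $N$. Lemma~\ref{Lprot} gives the upper bound $[\beta n+\sum_NF(\beta N)]/\ln2=\sum_Ng(\nu_N)$.

For the lower bound, let $\theta_1,\dots,\theta_M$ be independent and uniform on the multiples of $2\pi/M$, and let the other phases vanish. For $\mu\in\{0,\dots,M-1\}^M$, let $|\mu\rangle$ be a Fock state of $M^2$ modes in which exactly $\mu_N$ modes hold $N$ photons and the rest are empty. The cell multiplies it by $\exp(i\sum_N\mu_N\theta_N)$.

Bob sends $\sum_\mu\sqrt{Q(\mu)}|\mu\rangle$, where $Q$ is the product of the geometric laws with means $\nu_N$, conditioned on $\mu_N<M$. The energy is at most $n$. The outputs are pure and their average has spectrum $Q$. Hence $\chi$ is the entropy of $Q$, which tends to $\sum_Ng(\nu_N)$ as $M\to\infty$.\eop

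This value grows as $\pi\sqrt{2n/3}/\ln2$. It is the same function that gives the capacity of a broadband bosonic channel with equally spaced frequencies~\cite{CD}.

\section{Nonclassical transmitters\label{Snonc}}

To go beyond $\sqrt n$ the cell must absorb light. Fix integers $J\geq1$ and $L\geq2J-1$. We single out a \textit{low window} of levels $J-1+a$ and a \textit{high window} of levels $L+a$, where $0\leq a<J$. Alice's letter is a block-diagonal matrix $U=U_0\oplus\dots\oplus U_{J-1}$, made of $J$ unitaries of size $J$. For $0\leq l<J$ we set
\begin{equation}
e_{J-1+a,\,l}=\frac{|a\rangle}{\sqrt J},\qquad e_{L+a,\,l}=\frac{U_l^{T}|a\rangle}{\sqrt J}.\label{cell}
\end{equation}
Any other level $N$ is absorbed completely, with $e_{N,N}=|J+N\rangle$. All the remaining vectors are zero. The letter thus enters only the coherences between the two windows.

The blocks $U_l$ are independent. Each follows a finitely supported law which reproduces the Haar averages of all polynomials of degree at most $2J^3$ in the entries and their conjugates. Such a law exists by Carath\'eodory's theorem. We call the resulting passive cell $\Phi_{J,L}$.

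Bob probes it with a signal-reference pair in the state
\begin{equation}
|\psi_q\rangle=\sqrt{\frac{1-q}{J}}\sum_{N\,\mathrm{low}}|N,N\rangle+\sqrt{\frac{q}{J}}\sum_{N\,\mathrm{high}}|N,N\rangle .
\end{equation}
Its mean signal energy is
\begin{equation}
\tfrac32(J-1)+q(L-J+1).\label{en}
\end{equation}
As for any number-correlated probe~\cite{Nair}, the difference between the two output photon numbers reveals $l$. We label the output basis states by a qubit for the window and by the pair $(l,a)$. Then Eq.~(\ref{cell}) gives the output
\begin{equation}
\rho_U=\frac{A_UA_U^\dagger}{J^2},\quad A_U=\sqrt{1-q}\,|0\rangle\otimes I+\sqrt q\,|1\rangle\otimes U,\label{rhoU}
\end{equation}
where $A_U$ is an isometry defined on $\mathbb{C}^{J^2}$.

\begin{lemma}\label{Lhaar}
If $0<q\leq1/2$ and $s\leq J^3$, the Holevo information of the states $\rho_U^{\otimes s}$ is at least $sq\log(1/q)$.
\end{lemma}

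\pf Each $\rho_U$ has entropy $2\log J$, so $\chi=S(\bar\rho)-2s\log J$ with $\bar\rho=\Ex\rho_U^{\otimes s}$. In computing $\bar\rho$ we may use the Haar measure.

Invariance under $U\to e^{i\theta}U$ makes $\bar\rho$ block-diagonal in the number $k$ of qubits in state $|1\rangle$. The block $k$ has weight $\pi_k=\binom skq^k(1-q)^{s-k}$ and normalized state $\bar\rho_k=J^{-2s}\,\Ex A_{U,k}A_{U,k}^\dagger$, where
\begin{equation}
A_{U,k}=\binom sk^{-1/2}\sum_{|T|=k}|T\rangle\otimes U^{(T)}.
\end{equation}
Here $T\subseteq\{1,\dots,s\}$, and $U^{(T)}$ acts as $U$ on the copies in $T$ and as the identity on the others.

If $U'$ is an independent copy of $U$, then $U'^\dagger U$ has the law of $U$. If $|T|=|T'|$ and $j=|T\setminus T'|$, then $\Tr[U^{(T')\dagger}U^{(T)}]=J^{2s}|\Tr\,U/J^2|^{2j}$. Therefore
\begin{equation}
\Tr\bar\rho_k^{\,2}=\frac{J^{-2s}}{\binom sk}\sum_j\binom kj\binom{s-k}j\,\Ex\Big|\frac{\Tr\,U}{J^2}\Big|^{2j}.\label{purity}
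\end{equation}

The moment $\Ex|\Tr\,U_l|^{2j}$ is the dimension of the commutant of $U_l^{\otimes j}$. This commutant is spanned by permutations, so the moment is at most $j!$~\cite{DS}. By independence and phase invariance of the blocks,
\begin{equation}
\Ex|\Tr\,U|^{2j}\leq\sum_{j_0+\dots+j_{J-1}=j}\Big(\frac{j!}{\prod_lj_l!}\Big)^2\prod_lj_l!=j!\,J^j .
\end{equation}
Since $\binom{s-k}{j}j!\leq s^j$, the sum in Eq.~(\ref{purity}) is at most $(1+s/J^3)^k\leq2^k$.

Now use $S(\bar\rho_k)\geq-\log\Tr\bar\rho_k^{\,2}$ to get
\begin{equation}
\chi\geq\sum_k\pi_k\Big[\log\frac{\binom sk}{\pi_k}-k\Big]=s\,[h(q)-q].
\end{equation}
Finally, $-(1-q)\log(1-q)\geq q$ on $[0,1/2]$ by concavity.\eop

The bound is linear in $s$. Suppose that each of $s\leq J^3$ probes gives a heralded copy of $\rho_U$ with a probability $\eta$ which does not depend on $U$. Then the Holevo information is at least $\eta sq\log(1/q)$.

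This lets us use the EPR transmitters of Ref.~\cite{PLGMB}, which are products of identical two-mode squeezed vacua.

\begin{theorem}\label{Tlow}
For every $n\geq1$ there is a passive cell from which an EPR transmitter with at most $n$ signal photons reads at least $n^{3/4}/161$ bits. Moreover, as $n\to\infty$,
\begin{equation}
\sup_\Phi C(\Phi|n)\geq[2^{-7/4}-o(1)]\,n^{3/4}.
\end{equation}
\end{theorem}

\pf Take $J=\lfloor n^{1/4}\rfloor\geq n^{1/4}/2$ and $L=2J-1$. The two windows then cover the levels from $J-1$ to $3J-2$. Bob uses $J^3$ two-mode squeezed vacua with $J$ mean signal photons each.

On each reference he applies the number-diagonal filter which equalizes the amplitudes in the windows and rejects the other levels. It commutes with the cell and turns the probe into $|\psi_{1/2}\rangle$. Its success probability is
\begin{equation}
\eta=\frac{2J}{J+1}\Big(\frac J{J+1}\Big)^{3J-2}\geq2e^{-3}.
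\end{equation}
Hence $\chi\geq\eta J^3/2\geq n^{3/4}/(8e^3)$, and $8e^3<161$.

For the second claim take $J=\lfloor(n/2)^{1/4}\rfloor$ and $L=2J-1$, and send $J^3$ copies of $|\psi_{1/2}\rangle$. By Eq.~(\ref{en}) the energy is below $2J^4\leq n$, and $\chi\geq J^3/2$.\eop

Theorems~\ref{Tup} and~\ref{Tlow} prove the first relation in Eq.~(\ref{main1}). For large $n$ the two bounds differ by a factor smaller than $9$.

\section{Classical reading capacity\label{Sclass}}

We now let Alice design the cell for a classical transmitter.

\begin{theorem}\label{Tclass}
For $n\geq1$, the supremum of $C_c(\Phi|n)$ over passive cells lies between $n^{2/3}/K$ and $Kn^{2/3}$.
\end{theorem}

\noindent\textbf{Proof of the upper bound.}~Let $\Omega$ be the support of $p_x$. We shall construct one family of variables such that:

(a) $\ln Z(\beta)\leq K\beta^{-2}$ for all $\beta>0$;

(b) for each $\alpha\geq0$, the state $\phi_x(|\alpha\rangle\langle\alpha|)$ has a purification $u_x$ whose cost is at most $K\alpha^2$.

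This is enough. Consider a product of coherent states with total signal energy $E$. The references can be dropped, and by covariance the amplitudes can be taken nonnegative. The product of the purifications has $\langle\Delta\rangle\leq KE$, so Lemma~\ref{Ldeg}(iii) gives $\chi\leq K(\beta E+\beta^{-2})$. This bound is affine in $E$, so by convexity it extends to mixtures. Then we choose $\beta=n^{-1/3}$.

For (a) we use the following estimate. Since $F$ is decreasing and $\int_{j-1}^jt^3dt\geq j^3/4$, every $\gamma>0$ satisfies
\begin{equation}
\sum_{j\geq1}j^3F(\gamma j^2)\leq4\int_0^\infty t^3F(\gamma t^2)\,dt=\frac{2\zeta(3)}{\gamma^2}.\label{sumF}
\end{equation}

\textit{Weak pulses.} Let $\alpha<1$. Use the triangular gauge, and take the coordinates of $v_N$, $N\geq1$, as variables of weight $N^2$. Since $d_N\leq3N^3$, they add at most $K\beta^{-2}$ to $\ln Z$. The spaces $\mathcal{M}_N$ are orthogonal, so the cost of $V_x|\alpha\rangle$ is at most the Poisson average of $N^2$. This equals $\alpha^2+\alpha^4\leq2\alpha^2$.

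\textit{Bright pulses.} Let $j=\lfloor\alpha\rfloor\geq1$, and let $|b_i\rangle$ be the Fock state $|i\rangle$ displaced by $j$. Then $|\alpha\rangle=\sum_ic_i|b_i\rangle$ with $|c_i|^2\leq1/i!$. Let $\Pi_k$ project onto the levels with $|N-j^2|\leq kj$. Put $\xi_0=0$ and
\begin{equation}
\xi_k=\Pi_k\sum_{i<k}c_i|b_i\rangle\qquad(k\geq1).
\end{equation}
The photon number of $|\alpha\rangle$ satisfies $\Ex\,e^{\pm(N-\alpha^2)/j}\leq e^{\alpha^2/j^2}\leq e^4$, and $|\alpha^2-j^2|\leq3j$. By Markov's inequality, $\langle\alpha|I-\Pi_k|\alpha\rangle\leq2e^{7-k}$. Together with the bound on $c_i$, this shows that $\xi_k\to|\alpha\rangle$ and
\begin{equation}
\|\xi_k-\xi_{k-1}\|\leq Ke^{-k/2}.\label{tail}
\end{equation}
The difference $\xi_k-\xi_{k-1}$ lies in
\begin{equation}
\mathcal{S}_k=\mathrm{span}\{\Pi_{k'}|b_i\rangle:\ i<k'\leq k\}.
\end{equation}
These spaces are nested, have dimension at most $k^2$, and depend on $\alpha$ only through $j$.

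Split the environment of Eq.~(\ref{dil}) into sectors $t=0,1,\dots$, where sector $t$ contains the values $tj\leq l<(t+1)j$. For $\xi\in\mathcal{S}_k$, the vector $V_x\xi$ has components only in the sectors $t\leq j+k$. In sector $t$ the output photon number lies in a fixed set of at most $3kj$ values.

Hence, for fixed $x$ and $t$, all these components are supported on an environment subspace of dimension at most $3k^3j$. These subspaces increase with $k$. Choose an orthonormal basis adapted to this chain, and map it to the standard basis of a separate space assigned to sector $t$. This is an $x$-dependent isometry on the environment, so it turns $V_x$ into another dilation $V_x'$ on the closure of $\bigcup_k\mathcal{S}_k$.

By construction, the restriction of $V_x'$ to $\mathcal{S}_k$ is described by at most
\begin{equation}
k^2\,(j+k+1)\,(3kj)\,(3k^3j)\leq27k^7j^3
\end{equation}
matrix entries, in positions which do not depend on $x$. We take these entries and their conjugates as variables of weight $j^2k^5$.

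Now apply Lemma~\ref{Ldeg}(ii) to $V_x'|\alpha\rangle=\sum_kV_x'(\xi_k-\xi_{k-1})$. By Eq.~(\ref{tail}), the cost is at most $Kj^2\sum_kk^5e^{-k/2}\leq K\alpha^2$. By Eq.~(\ref{sumF}), the variables for all $j$ and $k$ add to $\ln Z$ at most
\begin{equation}
\sum_{k\geq1}54k^7\,\frac{2\zeta(3)}{(\beta k^5)^2}\leq\frac K{\beta^2}.
\end{equation}
This proves (a) and (b).\eop

\noindent\textbf{Proof of the lower bound.}~Let $J\geq40$. For $0\leq w<\lfloor J/40\rfloor$, consider the band of $2J$ consecutive levels which starts at $N_w=2J^2+40wJ$. Note that $2J^2\leq N_w\leq3J^2$. Each band stores an independent letter $U^{(w)}$, distributed as in Sec.~\ref{Snonc}. For $0\leq a,t<J$ and $l=N_w-1-2Jt\geq0$, we set
\begin{align}
e_{N_w+a,\,l}&=J^{-1/2}\,|w\rangle\otimes|a\rangle,\nonumber\\
e_{N_w+J+a,\,l}&=J^{-1/2}\,|w\rangle\otimes(U^{(w)}_t)^T|a\rangle .
\end{align}
The other levels are absorbed completely, with environment vectors orthogonal to each other and to those above.

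This passive channel measures which band, if any, contains the input. If there is none, it outputs the vacuum. Otherwise it moves the band to the levels from $2Jt+1$ to $2Jt+2J$, with $t$ uniformly random.

For each $w$, Bob sends $J^3$ pulses $|\sqrt{N_w}\rangle$, whose outputs we call $B_w$. The total energy is at most $3J^6$. Call a pulse \textit{stray} if it is found in a band other than $w$. By Chebyshev's inequality, this has probability at most $\epsilon=3/38^2$.

Suppose for the moment that Bob is told which pulses are stray. He discards them, together with the vacuum outputs. On each remaining output he applies a number-diagonal filter which equalizes the Poisson amplitudes of band $w$. On success he holds the state $\rho_{U^{(w)}}$ of Eq.~(\ref{rhoU}), with $q=1/2$.

The overall success probability per pulse is $2J$ times the least Poisson weight in the band. The weight of $N_w$ is at least $1/(e\sqrt{N_w})$. Across the band it drops by a factor of at most $e^{2J^2/N_w}\leq e$. So the success probability is at least $2/(\sqrt3e^2)>1/7$, and by Lemma~\ref{Lhaar} Bob obtains at least $J^3/14$ bits about $U^{(w)}$.

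The list of stray pulses is a classical variable of entropy at most $J^3h(\epsilon)$. Removing it leaves
\begin{equation}
I(U^{(w)};B_w)\geq J^3\big[\tfrac1{14}-h(\epsilon)\big]\geq J^3/21 .
\end{equation}
The letters $U^{(w)}$ are independent, so the total information is at least the sum of these terms. Thus $C_c\geq\lfloor J/40\rfloor J^3/21$ whenever $n\geq3J^6$, which proves the claim for $n\geq3\cdot40^6$.

For smaller $n\geq1$ a constant lower bound is enough. It is given by one coherent pulse on a cell with phase shifts $0$ and $\pi$.\eop

\section{Quantum versus classical reading\label{Sgain}}

We now compare the two readers on the same cell, and allow them different energies. For $n,n'\geq1$ define
\begin{equation}
\Lambda=2n^{1/4}+\log n',\qquad\Gamma=\frac n\Lambda\log\frac{\Lambda^4}n .
\end{equation}
Note that $\Lambda\geq2$ and $\Gamma\geq4n/\Lambda$.

\begin{theorem}\label{Tgain}
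Let $n,n'\geq1$. Every passive cell satisfies
\begin{equation}
C_{ad}(\Phi|n)\leq C_c(\Phi|n')+K\,\Gamma .\label{gainup}
\end{equation}
Conversely, there is a passive cell with
\begin{equation}
C(\Phi|n)\geq\Gamma/40000,\qquad C_c(\Phi|n')\leq2^{-10\Lambda}.\label{gainlow}
\end{equation}
\end{theorem}

Since $2^{-10\Lambda}\leq\Gamma/80000$, this proves Eq.~(\ref{main2}). We start with the example.

\medskip
\noindent\textbf{Proof of Eq.~(\ref{gainlow}).}~Take the cell $\Phi_{J,L}$ with $J=\lfloor n^{1/4}\rfloor$ and $L=\lceil200\Lambda\rceil$. The quantum reader sends $s=\lceil J^3/3\rceil$ copies of $|\psi_q\rangle$ with $q=J/L$. By Eq.~(\ref{en}), his energy is at most $(3J-2)(J^3+2)/3\leq J^4\leq n$. Lemma~\ref{Lhaar} gives
\begin{equation}
C(\Phi|n)\geq\frac{J^4}{3L}\log\frac LJ\geq\frac{\Gamma}{192\cdot201},
\end{equation}
where we used $J^4\geq n/16$ and $\Lambda\leq L\leq201\Lambda$.

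A coherent state $|\alpha\rangle$ cannot have much weight in both windows. Let $\delta$ be the smaller of the two weights. If $|\alpha|^2\leq L/4$, the high window has weight at most
\begin{equation}
|\alpha|^{2L}/L!\leq|\alpha|^4(e/4)^{L-2}.
\end{equation}
If $|\alpha|^2>L/4$, the low window has weight at most $4^J\,\Ex\,2^{-N}\leq4^Je^{-L/8}$. Since $4^J\leq2^\Lambda\leq2^{L/200}$, in both cases
\begin{equation}
\delta\leq|\alpha|^4e^{-L/13}.
\end{equation}

In the gauge of Eq.~(\ref{cell}), only the high component of $V|\alpha\rangle$ depends on $U$. If we apply $(U_l^T)^{-1}$ to the environment, only the low component does. So we can purify the output as the sum of two terms. The first is a fixed vector. The second has squared norm $\delta$ and lies in a fixed subspace of dimension $J^3$, orthogonal to the first.

The Holevo information of one pulse is therefore at most
\begin{equation}
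h(\delta)+3\delta\log J\leq(2+3\log J)\sqrt\delta\leq4^Je^{-L/26}|\alpha|^2 .
\end{equation}
The Holevo information is subadditive for product outputs and convex in the transmitter. Hence
\begin{equation}
C_c(\Phi|n')\leq4^Jn'e^{-L/26}\leq2^{\Lambda}e^{-200\Lambda/26}\leq2^{-10\Lambda},
\end{equation}
as claimed.\eop

For the upper bound, we show that a classical reader can learn the cell on its first $M\asymp\log n'$ levels. Given this information, those levels become cheap in the sense of Lemma~\ref{Ldeg}.

Fix an integer $M\geq2$ and put $\varepsilon=(M+1)^{-7}$. A \textit{table} assigns a complex number to each triple $(l,N,N')$ with $0\leq l\leq N,N'\leq M$. We require its real and imaginary parts to be multiples of $\varepsilon/4$ in $[-1,1]$. A table \textit{fits} a passive channel if each entry is within $\varepsilon$ of $G_l(N,N')$. Every passive channel has a fitting table. The next two lemmas are proved in the Appendix.

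\begin{lemma}\label{Ltomo}
There is a universal $K_0\geq1$ with the following property. For every $M\geq2$ there is a procedure which probes an unknown passive channel with a randomly chosen product of coherent states, and returns a fitting table with probability at least $1-2^{-M}$. The choice is independent of the channel, and its mean photon number never exceeds $2^{K_0M}$.
\end{lemma}

\begin{lemma}\label{Lgauge}
Passive channels which are fitted by a common table admit gauges with the following properties. The vector $v_0$ is the same for all of them. For $1\leq N\leq M$, the vector $v_N$ has at most $(M+1)^2$ coordinates in fixed positions, and is within $1/M$ of a common vector. For $N>M$, it has at most $d_N$ coordinates in fixed positions.
\end{lemma}

\noindent\textbf{Proof of Eq.~(\ref{gainup}).}~If $\log n'\leq4K_0n^{1/4}$, then $\Gamma\geq n^{3/4}/K$ and Theorem~\ref{Tup} suffices. Otherwise put $M=\lfloor(\log n')/K_0\rfloor$. Then $M\geq3n^{1/4}$ and $M\leq\Lambda\leq KM$.

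Let $X$ have law $p_x$, and let $Y$ be the table returned by Lemma~\ref{Ltomo} for $\phi_X$. The random amplitudes are independent of $X$. Conditioning on them and using the Holevo bound gives $I(X;Y)\leq C_c(\Phi|n')$.

Let $Y'=Y$ if $Y$ fits $\phi_X$, and otherwise let $Y'$ be a fixed table which fits $\phi_X$. The logarithm of the number of tables is at most $KM^4$. By Fano's inequality,
\begin{align}
I(X;Y')&\leq I(X;Y)+h(2^{-M})+KM^42^{-M}\nonumber\\
&\leq C_c(\Phi|n')+K/M .\label{IXY}
\end{align}

Now consider a codeword $\mathbf{X}$ with marginal cell $\Phi$, and a protocol with energy at most $mn$. As an auxiliary device, generate $\mathbf{Y}'=(Y_1',\dots,Y_m')$ by applying the random map $X\mapsto Y'$ independently to each $X_i$. This does not affect the protocol. We have
\begin{equation}
I(\mathbf{X};B)\leq I(\mathbf{X};\mathbf{Y}')+I(\mathbf{X};B|\mathbf{Y}').\label{split}
\end{equation}
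The map is memoryless and mutual information is concave in the input law, so the first term is at most $mI(X;Y')$.

For the second term, condition on a value of $\mathbf{Y}'$. All the channels which can occur in a given cell are now fitted by one table, so we may use the gauges of Lemma~\ref{Lgauge}.

For $1\leq N\leq M$, take the coordinates of $v_N$ and their conjugates as variables of weight $M$. There are at most $2(M+1)^3$ of them per cell. Each such $v_N$ is a constant plus a function of norm at most $1/M$. By Lemma~\ref{Ldeg}(ii), its cost is at most $1\leq N$. For $N>M$, take the coordinates of $v_N$ as variables of weight $N$, so that the cost is again at most $N$.

Choose $\beta=M^{-1}\ln(M^4/n)$. Then $e^{-\beta M}=n/M^4\leq1/81$ and $\beta\geq1/M$. Also $F(y)\leq2e^{-y}$ for $y\geq\beta M$. Each cell therefore contributes to $\ln Z$ at most
\begin{equation}
\frac{2n}{M^4}\Big[2(M+1)^3+\sum_{i\geq1}d_{M+i}\,e^{-i/M}\Big]\leq\frac{Kn}M .
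\end{equation}
The bound of Lemma~\ref{Lprot} is affine in the energy, so we can average it over $\mathbf{Y}'$. We obtain
\begin{equation}
\frac1mI(\mathbf{X};B|\mathbf{Y}')\leq\frac nM\log\frac{M^4}n+\frac{Kn}M\leq K\Gamma .
\end{equation}
Since $1/M\leq K\Gamma$, Eqs.~(\ref{IXY}) and~(\ref{split}) complete the proof.\eop

Three regimes of Theorem~\ref{Tgain} are worth noting.

First, $\Gamma\asymp n^{3/4}$ whenever $n'\leq2^{n^{1/4}}$, and also for $n'=n$. A single cell then has a quantum reading capacity of the largest possible order, and a classical reading capacity of at most $2^{-20n^{1/4}}$ bits.

Second, for large $n$, a gain of one bit remains possible up to a classical energy $n'$ with $\log n'\asymp n\log n$, and no further.

Third, at fixed $n$ the largest gain vanishes as $n'\to\infty$, but only at the rate $\log\log n'/\log n'$.

\section{Conclusion\label{Sconc}}

We have found how far the separation of Ref.~\cite{PLGMB} can be pushed within passive single-mode memories. With $n\geq1$ photons per cell, the best cell delivers order $n^{3/4}$ bits to a quantum reader, and the best cell for a classical reader delivers order $n^{2/3}$ bits. The largest gain on a common cell is given by Eq.~(\ref{main2}) for all energies $n,n'\geq1$. Adaptive readout and entanglement across cells improve these extremal values by at most a constant factor, and do not improve the optimum for lossless cells at all.

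Some questions remain open. We do not know the leading constant of the $n^{3/4}$ law, which our bounds place between $0.29$ and $2.59$. We do not know whether nonclassical but unentangled pulses can beat the exponent $2/3$. It would also be interesting to see how much of the separation survives for cells built from a few physical nonlinearities.

\appendix

\section{Auxiliary proofs}

\subsection{Coherent-state tomography (Lemma~\ref{Ltomo})}

Since $G_l$ is Hermitian, we may assume $N'\leq N\leq M$. Put $k=N-N'$ and consider
\begin{equation}
T(z)=\sum_{i\geq0}z^i\binom{i+k}k^{1/2}|i+k\rangle\langle i| .
\end{equation}
This function is analytic in trace norm for $|z|<1$, and $\|T(z)\|_1\leq2^{k+1}$ for $|z|\leq1/2$. Its coefficient of $z^{N'}$ is $\binom Nk^{1/2}|N\rangle\langle N'|$.

Let $\alpha$ be random with density $e^{-|\alpha|^2}/\pi$. For real $z\in[1/16,1/8]$, Gaussian integration in the Fock basis gives $T(z)=\Ex[f_z(\alpha)|\alpha\rangle\langle\alpha|]$, where
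\begin{equation}
f_z(\alpha)=\frac{\bar\alpha^k\,e^{-(1/z-2)|\alpha|^2}}{\sqrt{k!}\,z^{k+1}} .
\end{equation}
Since $|\alpha|^k/\sqrt{k!}\leq e^{|\alpha|^2/2}$, we have $|f_z|\leq16^{k+1}$.

Let $Q=11M+4$, and interpolate $T$ at the nodes $z_\mu=(1+\mu/Q)/16$, for $\mu=1,\dots,Q$. The interpolating polynomial is $\tilde T(z)=\sum_\mu\lambda_\mu(z)T(z_\mu)$, where the $\lambda_\mu$ are the Lagrange polynomials. With $\omega(z)=\prod_\mu(z-z_\mu)$, Hermite's formula~\cite{Tref} reads
\begin{equation}
T(z)-\tilde T(z)=\frac1{2\pi i}\oint_{|y|=1/2}\frac{\omega(z)\,T(y)}{\omega(y)\,(y-z)}\,dy .
\end{equation}
On the circle $|z|=1/16$ we have $|z-z_\mu|\leq3/16$, while $|y-z_\mu|\geq3/8$. On that circle, therefore,
\begin{gather}
\|T(z)-\tilde T(z)\|_1\leq2^{k+2-Q},\\
\sum_\mu|\lambda_\mu(z)|\leq\sum_\mu\frac{(3Q)^{Q-1}}{(\mu-1)!\,(Q-\mu)!}\leq(6e)^Q .
\end{gather}

Extract the coefficient of $z^{N'}$ by Cauchy's formula on the same circle, which costs a factor $16^{N'}$. We obtain a function $f$ with $|f|\leq16^{M+1}(6e)^Q\leq2^{KM}$ and
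\begin{equation}
\big\|\,|N\rangle\langle N'|-\Ex[f(\alpha)|\alpha\rangle\langle\alpha|]\,\big\|_1\leq2^{4M+2-Q}\leq\frac\varepsilon4 .
\end{equation}

Write $|N'-l\rangle\langle N-l|=O_1+iO_2$, where $O_1$ and $O_2$ are Hermitian with norm at most one. Channels contract the trace norm. Hence $G_l(N,N')$ is within $\varepsilon/4$ of
\begin{equation}
\Ex\big\{f(\alpha)\,\Tr[(O_1+iO_2)\,\phi(|\alpha\rangle\langle\alpha|)]\big\}.
\end{equation}

Bob estimates this mean by sending pulses with independent amplitudes, measuring $O_1$ or $O_2$, and multiplying each outcome by $f(\alpha)$. There are at most $(M+1)^3$ entries. By Chebyshev's inequality, a total of $2^{K_1M}$ pulses, for a universal integer $K_1$, makes all the statistical errors at most $\varepsilon/4$ except with probability $2^{-M-1}$. Rounding to the nearest table then gives a fitting table.

Each pulse carries one photon on average. By Markov's inequality, the sum of the $|\alpha|^2$ exceeds $2^{K_1M+M+1}$ with probability at most $2^{-M-1}$. In that case Bob sends nothing and returns an arbitrary table. The lemma follows with $K_0=K_1+2$.~$\blacksquare$

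\subsection{Choice of gauge (Lemma~\ref{Lgauge})}

For $l\leq M$, let $\tilde G_l$ be the restriction of $G_l$ to $l\leq N,N'\leq M$. For $N\leq M$ take $e_{N,l}$ to be the row of $\tilde G_l^{1/2}$ with index $N$. It has $M-l+1$ coordinates, so $v_N$ has at most $(M+1)^2$.

Fix one channel of the family and mark its quantities by a superscript $0$. The Powers--St{\o}rmer inequality~\cite{PS} states that $\|A^{1/2}-A'^{1/2}\|_2^2\leq\|A-A'\|_1$ for positive matrices. For $N\leq M$ it gives
\begin{equation}
\|v_N-v_N^0\|^2\leq\sum_{l=0}^M\|\tilde G_l-\tilde G_l^0\|_1\leq2\varepsilon(M+1)^3 .
\end{equation}
So $\|v_N-v_N^0\|\leq\tau:=\sqrt2\,(M+1)^{-2}$.

In particular, the unit vectors $e_{0,0}$ and $e_{0,0}^0$ are within $\tau$ of each other. An $SU(2)$ rotation in a plane containing both gives a unitary $R$ on $\mathbb{C}^{M+1}$ with $Re_{0,0}=e_{0,0}^0$ and $\|R-I\|\leq\tau$. Replace $e_{N,0}$ by $Re_{N,0}$ for all $N\leq M$. The Gram matrices are unchanged, $v_0=v_0^0$, and $\|v_N-v_N^0\|\leq2\tau\leq1/M$.

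Finally, add the vectors with $N>M$ one at a time by the Gram--Schmidt procedure, using at most one new coordinate for each. Then $e_{N,l}$ lies in the first $N-l+1$ coordinates, and $v_N$ has at most $d_N$.~$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Pir} S. Pirandola, Phys. Rev. Lett. \textbf{106}, 090504 (2011).
\bibitem{PLGMB} S. Pirandola, C. Lupo, V. Giovannetti, S. Mancini, and S. L. Braunstein, New J. Phys. \textbf{13}, 113012 (2011); arXiv:1107.3500.
\bibitem{Lupo} C. Lupo, S. Pirandola, V. Giovannetti, and S. Mancini, arXiv:1307.4630.
\bibitem{Tanggara} A. Tanggara \textit{et al.}, arXiv:2304.12365.
\bibitem{GS} S. Guha and J. H. Shapiro, arXiv:1207.6435.
\bibitem{WGTL} M. M. Wilde, S. Guha, S.-H. Tan, and S. Lloyd, arXiv:1202.0518.
\bibitem{DW} S. Das and M. M. Wilde, arXiv:1703.03706.
\bibitem{SHW} V. Singh, Z. Huang, and M. M. Wilde, arXiv:2610.08945.
\bibitem{Oh} C. Oh \textit{et al.}, Phys. Rev. Lett. \textbf{133}, 230604 (2024).
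\bibitem{Cotler} J. Cotler, D. L. Danielson, and I. Kannan, arXiv:2602.17591.
\bibitem{Baiju} A. A. Baiju \textit{et al.}, arXiv:2609.30374.
\bibitem{Beals} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, J. ACM \textbf{48}, 778 (2001).
\bibitem{FGGS} E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser, Phys. Rev. A \textbf{60}, 4331 (1999).
\bibitem{OW} T. J. Osborne and A. Winter, \textit{A quantum generalisation of Talagrand's inequality}, online research note (2009).
\bibitem{DPT} G. De Palma and D. Trevisan, Ann. Henri Poincar\'e \textbf{24}, 4237 (2023).
\bibitem{Haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, IEEE Trans. Inf. Theory \textbf{63}, 5628 (2017).
\bibitem{ODW} R. O'Donnell and J. Wright, in \textit{Proceedings of the 48th ACM Symposium on Theory of Computing} (2016), p. 899.
\bibitem{Lobino} M. Lobino \textit{et al.}, Science \textbf{322}, 563 (2008).
\bibitem{HSW} A. S. Holevo, IEEE Trans. Inf. Theory \textbf{44}, 269 (1998); B. Schumacher and M. D. Westmoreland, Phys. Rev. A \textbf{56}, 131 (1997).
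\bibitem{Zygmund} A. Zygmund, \textit{Trigonometric Series} (Cambridge University Press, 1959), Chap. X.
\bibitem{CD} C. M. Caves and P. D. Drummond, Rev. Mod. Phys. \textbf{66}, 481 (1994).
\bibitem{Nair} R. Nair, Phys. Rev. A \textbf{84}, 032312 (2011).
\bibitem{DS} P. Diaconis and M. Shahshahani, J. Appl. Probab. \textbf{31A}, 49 (1994).
\bibitem{Tref} L. N. Trefethen, \textit{Approximation Theory and Approximation Practice} (SIAM, 2013), Chap. 11.
\bibitem{PS} R. T. Powers and E. St{\o}rmer, Commun. Math. Phys. \textbf{16}, 1 (1970).
\end{thebibliography}

\end{document}
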